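\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\title{On the Optimal Constraint Violation for Strongly Convex\\ Optimization with Many Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how small the constraint violation of a strongly convex problem can be made when its $m$ constraints are accessed one at a time. The answer covers every symmetric norm on the violation and on the Lagrange multipliers, for a class of problems that includes smooth constraints and constraints given by projection oracles. For entrywise bounded multipliers, the complexity $m^{5/4}\epsilon^{-1/2}$ stated in the literature on the softplus penalty is optimal for the 2-norm of the violation, while the largest violation has complexity $m\epsilon^{-1/2}+m^{6/5}\epsilon^{-2/5}$. One penalty method, whose iterations use no bound on the multipliers, attains all the rates. The lower bounds hold for all randomized algorithms in high dimension.
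\end{abstract}

\section{Introduction}

Our subject is the strongly convex program
\begin{equation}\label{eq:problem}
\begin{aligned}
F^*:=\quad\min_{x\in\R^n}\quad &F(x)=\frac1\ell\sum_{i=1}^{\ell}f_i(x)+\psi(x)\\
\mathrm{s.t.}\quad &a_i(x)\le0,\quad i=1,\dots,m,
\end{aligned}
\end{equation}
in which all functions are convex, the $f_i$ are smooth, $\psi$ has a computable proximal mapping, and $F$ is $\mu$-strongly convex. When $m$ is large, it is natural to count \emph{queries} to individual functions. We call $m$ queries a \emph{pass}. We write $\bar a_i=\max(0,a_i)$, and $\bar A=(\bar a_1,\dots,\bar a_m)$ for the vector of violations.

\citet{li2023} replace the constraints by softplus penalties with a weight $\xi\ge\|\lambda^*\|_\infty$, where $\lambda^*$ is a vector of Lagrange multipliers. They require $\|\bar A(x)\|_q\le\epsilon$ of an approximate solution and analyze $q=1$ and $q=2$. Put
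\[
K=\frac{C_0\,\xi}{\mu\epsilon},
\]
where $C_0$ bounds the squared gradient norm of a constraint on its boundary. For $q=2$ and $\ell\le m$, the leading term of their stated complexity is $\tilde O(m^{5/4}\sqrt K)$. The unusual exponent $5/4$ arises because multipliers and violations are measured in norms that are not dual to each other. Does this exponent belong to the problem or to the method? And what replaces it for $q=\infty$, that is, when each constraint must hold to within $\epsilon$?

We show that $5/4$ belongs to the problem, and that for $q=\infty$ the complexity is
\begin{equation}\label{eq:headline}
\tilde\Theta\bigl(m\sqrt K+m^{6/5}K^{2/5}\bigr).
\end{equation}
Both facts are cases of one result (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For any two symmetric norms, if $\|\lambda^*\|_P\le\xi$, then the best guarantee on $\|\bar A(x)\|_Q$ after $T$ passes is $(C_0\xi/\mu)\,\Gamma_{P,Q}(T)$ up to logarithmic factors, with $\Gamma_{P,Q}$ given in Definition~\ref{def:rate}. For the $p$-norm and the $q$-norm, this function equals $m^{1/q-1/p}/T^2$ when $T\ge m$. Table~\ref{tab:rates} shows the range $T\le m$, which is the relevant one when constraints are numerous.

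\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|ccc}
 & $\|\bar A(x)\|_1$ & $\|\bar A(x)\|_2$ & $\|\bar A(x)\|_\infty$\\ \hline
$\|\lambda^*\|_\infty\le1$ & $m/T^2$ & $\sqrt m/T^2$ & $\sqrt m/T^{5/2}$\\
$\|\lambda^*\|_2\le1$ & $\sqrt m/T^2$ & $1/T^2$ & $1/T^{5/2}$\\
$\|\lambda^*\|_1\le1$ & $\sqrt m/T^{5/2}$ & $1/T^{5/2}$ & $1/T^3$
\end{tabular}
\caption{Optimal violation after $T\le m$ passes, up to logarithmic factors, for $\mu=C_0=1$.}\label{tab:rates}
\end{table}

The upper bound uses a penalty that is quadratic near zero and exponential farther out. Two difficulties arise: ($i$) this penalty is not globally smooth, and ($ii$) the constraints on which it has large curvature, which must be sampled most often, are not known in advance. We cap the slope of each penalty term and repeat a proximal step whenever a cap is exceeded. Each repetition raises the optimal value of the step by a fixed amount, and the room for such increases telescopes along an accelerated trajectory. The lower bound superimposes two families of constraints with the same optimal solution, so that one family can carry the multipliers while the other carries the violation.

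Methods that sample constraints have been studied by \citet{cotter2016}, \citet{mishchenko2018} and \citet{li2022}, among others. The recent variance-reduced methods of \citet{lu2026} and \citet{ghareh2026} sample terms of finite sums, but treat the constraints together as one mapping. So do the lower bounds of \citet{ouyang2021}. The upper bounds with exponent $2$ in Table~\ref{tab:rates} correspond to a quadratic penalty combined with an accelerated finite-sum method, and the entry $m/T^2$ corresponds to the optimal rate of \citet{woodworth2016} for Lipschitz finite sums. The closest work is that of \citet{carmon2021}, who minimize the maximum of $m$ Lipschitz, $O(1/\epsilon)$-smooth functions with a nearly optimal $\tilde O(m\epsilon^{-2/3}+\sqrt m\,\epsilon^{-1})$ queries. Through an exact penalty and restarts, their rate corresponds to the entry $1/T^3$. With $\|\lambda^*\|_1\le m\xi$ it becomes $m\sqrt K+m^{4/3}K^{1/3}$. The bound \eqref{eq:headline} is polynomially smaller than both this and $m^{5/4}\sqrt K$ whenever $K=m^\alpha$ with $-1/2<\alpha<2$. To our knowledge, the four entries with exponent $5/2$ are new both as upper and as lower bounds, and so is the result for general norms.

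Section~\ref{sec:penalty} states the assumptions and analyzes the capped penalty. Section~\ref{sec:algorithm} gives the algorithm and its complexity. Section~\ref{sec:lower} proves the matching lower bounds and discusses their scope.

\section{Capped Penalty Reformulation}\label{sec:penalty}

Throughout, $\|\cdot\|$ is the Euclidean norm and $\kappa=\log(8m)$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also omits logarithms of the parameters and of the initial data.

\begin{assumption}\label{as:objective}
$F$ is $\mu$-strongly convex with $\mu>0$, each $f_i$ is convex and $L_f$-smooth, and $\psi$ is closed and convex with a nonempty closed domain.
\end{assumption}

\begin{assumption}\label{as:constraints}
The functions $a_i:\R^n\to\R$ are convex, and the following hold.
\begin{enumerate}
\item Each $\frac12\bar a_i^2$ is differentiable. For some $C_0>0$ and $C_a\ge0$, its gradient is $(C_0+C_ar)$-Lipschitz on $\{a_i\le r\}$ for every $r>0$, and $\|\nabla a_i(x)\|^2\le C_0+C_aa_i(x)$ whenever $a_i(x)>0$.
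\item Problem \eqref{eq:problem} has a solution $x^*$, which minimizes $F+\langle\lambda^*,\bar A\rangle$ for some $\lambda^*\in\R^m_+$.
\end{enumerate}
\end{assumption}

Assumption~\ref{as:constraints} covers two standard settings. In that of \citet{li2023}, $a_i$ is $L_a$-smooth and $\|\nabla a_i\|^2\le C_0+C_1|a_i|$. The product rule applied to $\bar a_i\nabla a_i$ gives the first condition with $C_a=C_1+L_a$, and any KKT multiplier satisfies the second. A query returns the value and gradient of one function. In the other setting, $a_i$ is the distance to a closed convex set and a query returns a projection onto that set. Then the first condition holds with $C_0=1$ and $C_a=0$.

The next example explains why we do not build on the softplus penalty $p_\delta(r)=\delta\log(1+e^{r/\delta})$ itself.

\begin{example}\label{ex:softplus}
Let $n=1$, $m\ge9$, $\delta=m^{-2}$, $F(x)=x^2/2$, $a_1(x)=-x$, and $a_i(x)=4(x-\delta)/(m-1)$ for $i\ge2$. Slater's condition holds and $\lambda^*=0$. At $x=-(m-1)\delta/8$, the derivative of $F+\sum_ip_\delta(a_i)$ is at least $-\frac1{8m}-1+\frac4{1+e}>0$. Its minimizer therefore violates the first constraint by more than $(m-1)\delta/8$. For large $m$ this exceeds the bound $\sqrt m\,\delta\log(2m^3)$ given by Theorem~1 in the May 2023 arXiv version of \citet{li2023}. We do not use that theorem, and Corollary~\ref{cor:entrywise} establishes the exponent $5/4$ independently of it.
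\end{example}

We use instead a variant of the exponential penalty of \citet{kort1972}. For a weight $w>0$, a scale $\eta>0$ and a \emph{cap} $b\ge0$, let
\begin{equation}\label{eq:penalty}
\varphi(r)=w\bigl(\cosh(r/\eta)-1\bigr),\qquad
\varphi^b(r)=\int_0^b\max(0,r-u)\,\varphi''(u)\,du .
\end{equation}
The function $\varphi^b$ is convex and continuously differentiable. It vanishes for $r\le0$, equals $\varphi$ on $[0,b]$, and is affine on $[b,\infty)$. It is nondecreasing in $b$, and integrating over $[b-\eta,b]$ gives
\begin{equation}\label{eq:gain}
\varphi^b(r)-\varphi^c(r)\ge\frac w2\cosh\Bigl(\frac b\eta-1\Bigr)
\qquad\text{if } 0\le c\le b-\eta \text{ and } r\ge b.
\end{equation}
For a vector of caps $b\in\R^m_+$, the reformulation and its capped version are
\[
\Pi(x)=\sum_{i=1}^m\varphi(\bar a_i(x)),\qquad \Phi=F+\Pi,\qquad
\Phi^b(x)=F(x)+\sum_{i=1}^m\varphi^{b_i}(a_i(x))\le\Phi(x).
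\]

\subsection{Bounds for the Reformulation}

A norm on $\R^m$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Let $\one_j$ have $j$ entries equal to one and the rest zero, and let $P^*$ denote the norm dual to $P$. We use three standard facts, all obtained by averaging over the symmetries. First, $\|\one_j\|_P$ is nondecreasing in $j$ and $\|\one_j\|_P/j$ is nonincreasing. Second, $\|\one_j\|_P\|\one_j\|_{P^*}=j$. Third, if some $j$ entries of $v\ge0$ have average $\alpha$, then $\|v\|_P\ge\alpha\|\one_j\|_P$.

\begin{definition}\label{def:rate}
For a positive integer $T$ and symmetric norms $P$ and $Q$, let $s=\min(m,T)$ and
\[
\|v\|_{[s]}=\max\bigl(\|v\|_2,\sqrt s\,\|v\|_\infty\bigr),\qquad
\gamma_s(Q)=\max_{s\le j\le m}\frac{\|\one_j\|_Q}{\sqrt j},\qquad
\Gamma_{P,Q}(T)=\frac{\gamma_s(P^*)\,\gamma_s(Q)}{T^2}.
\]
The norm dual to $\|\cdot\|_{[s]}$ is written $\|\cdot\|_{[s]}^*$.
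\end{definition}

For the $q$-norm, $\gamma_s$ equals $m^{1/q-1/2}$ if $q\le2$ and $s^{1/q-1/2}$ if $q\ge2$. The following lemma reduces all pairs of symmetric norms to $\|\cdot\|_{[s]}$ and its dual.

\begin{lemma}\label{lem:norms}
For all $v,\lambda\in\R^m$, we have $\|v\|_Q\le2\kappa\gamma_s(Q)\|v\|_{[s]}$ and $\|\lambda\|^*_{[s]}\le2\kappa\gamma_s(P^*)\|\lambda\|_P$.
\end{lemma}
\begin{proof}
Let $\|v\|_{[s]}=1$ and $v_1\ge\dots\ge v_m\ge0$, so that $v_i\le\max(i,s)^{-1/2}$. Split the indices into $[1,s]$ and the intervals $(j,2j]$ for $j=s,2s,4s,\dots$ below $m$. There are at most $2+\log_2m\le2\kappa$ pieces, and each has $Q$-norm at most $\gamma_s(Q)$. The second claim follows from the first by duality, with $Q=P^*$.
\end{proof}

\begin{proposition}\label{prop:bounds}
For every $x$,
\begin{equation}\label{eq:violation}
\|\bar A(x)\|_{[s]}\le\kappa\sqrt s\,\eta\,\max\Bigl(1,\frac{\Pi(x)}{sw}\Bigr).
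\end{equation}
If $\Lambda\ge\|\lambda^*\|^*_{[s]}$ and $w/\eta\ge2\kappa\Lambda/\sqrt s$, then also
\begin{equation}\label{eq:growth}
\Phi(x)-F^*\ge\tfrac12\Pi(x)-\tfrac12sw+\tfrac\mu2\|x-x^*\|^2 .
\end{equation}
\end{proposition}
\begin{proof}
If $v\ge0$ and $\sum_i\varphi(v_i)\le sw$, then $\|v\|_2^2\le2s\eta^2$ and $\|v\|_\infty\le\eta\log(2s+2)$, so $\|v\|_{[s]}\le\kappa\sqrt s\,\eta$. By convexity of $\varphi$, this applies to $v=\bar A(x)/\max(1,\Pi(x)/(sw))$ and proves \eqref{eq:violation}. Under the additional hypothesis, \eqref{eq:violation} gives $\langle\lambda^*,\bar A(x)\rangle\le\frac12(sw+\Pi(x))$. Assumption~\ref{as:constraints} and strong convexity give $F(x)-F^*+\langle\lambda^*,\bar A(x)\rangle\ge\frac\mu2\|x-x^*\|^2$. Together these prove \eqref{eq:growth}.
\end{proof}

Capping makes each penalty term globally smooth.

\begin{proposition}\label{prop:smooth}
For $b>0$, the function $\varphi^b(a_i(\cdot))$ is convex and $2(C_0+C_ab)\varphi''(b)$-smooth.
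\end{proposition}
\begin{proof}
Convexity holds because $\varphi^b$ is convex and nondecreasing. The gradient is zero on $\{a_i\le0\}$. Elsewhere it equals $\omega(a_i)\nabla(\frac12\bar a_i^2)$, where $\omega(r)=(\varphi^b)'(r)/r$. It is continuous because $\omega$ is bounded. It thus suffices to bound its local Lipschitz constant at points with $r=a_i(x)>0$. By Assumption~\ref{as:constraints}, this constant is at most
\[
\bigl(\omega(r)+r|\omega'(r)|\bigr)(C_0+C_ar),
\]
with one-sided derivatives at $r=b$. For $r\le b$, $\omega$ is increasing and the first factor equals $\varphi''(r)\le\varphi''(b)$. For $r\ge b$, the first factor equals $2\varphi'(b)/r\le2\varphi''(b)b/r$, and $(C_0+C_ar)b/r\le C_0+C_ab$.
\end{proof}

\section{Algorithm and Complexity}\label{sec:algorithm}

\subsection{The Capped Penalty Method}

The inputs are an integer $T\ge2$, a number $\sigma\in(0,1]$ that controls the objective gap, and a point $x_0$ with a subgradient $g_0\in\partial F(x_0)$. One proximal gradient step supplies such a point. Set $s=\min(m,T)$ and
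\begin{gather*}
\beta=\frac{\mu(T^2-1)}2,\qquad \theta=\frac{T-1}{T+1},\qquad B=\frac{\mu T^2(\ell+m)}m,\\
w_t=\Bigl(1-\frac1{2T}\Bigr)^tw_0,\qquad
\eta_t=\max\Bigl(\sqrt{\frac{C_0w_t}B},\ \frac{C_aw_t}B\Bigr),\qquad
\varepsilon_t=\frac{\sigma w_t}{4T}.
\end{gather*}
A subscript $t$ on $\varphi$, $\Pi$ or $\Phi$ refers to the parameters $(w_t,\eta_t)$. We choose $w_0$ so that
\begin{equation}\label{eq:init}
\Pi_0(x_0)+\|g_0\|^2/\mu\le\sigma w_0 .
\end{equation}
It suffices that $\eta_0\ge\sqrt{2/\sigma}\,\|\bar A(x_0)\|$ and $w_0\ge2\|g_0\|^2/(\mu\sigma)$, so $w_0$ can be computed after one pass.

The outer loop of Algorithm~\ref{alg:main} is the accelerated proximal point method of \citet{guler1992}. As in \citet{lin2015}, a variance-reduced method solves the subproblems, whose objectives are the capped versions $h_t^b$ of $h_t$:
\[
h_t(x)=\Phi_t(x)+\frac\beta2\|x-y_t\|^2,\qquad h_t^b(x)=\Phi_t^b(x)+\frac\beta2\|x-y_t\|^2 .
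\]
We call one round of the inner loop a \emph{trial}. Maxima, minima and inequalities between vectors are entrywise.

\begin{algorithm}[ht]
\caption{Capped penalty method}\label{alg:main}
$x_{-1}\leftarrow x_0$\;
\For{$t=1,2,\dots$}{
 $y_t\leftarrow x_{t-1}+\theta(x_{t-1}-x_{t-2})$ and $c^0\leftarrow\bar A(x_{t-1})$\;
 \For{$j=1,2,\dots$}{
  $b^j\leftarrow c^{j-1}+\eta_t\one_m$\;
  run Prox-SVRG from $x_{t-1}$ to find $x^j$ and $\zeta\in\partial h_t^{b^j}(x^j)$ with $\|\zeta\|^2\le\mu\varepsilon_t$\;
  \lIf{$\bar A(x^j)\le b^j$}{accept $x_t\leftarrow x^j$ and leave the inner loop}
  $c^j\leftarrow\max\bigl(c^0,\min(b^j,\bar A(x^j))\bigr)$\;
 }
}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:objective} and~\ref{as:constraints} hold, and let $\Lambda>0$ satisfy $\Lambda\ge\|\lambda^*\|^*_{[s]}$ and $2\kappa C_a\Lambda\le\sqrt s\,B$. Put $w_*=4\kappa^2C_0\Lambda^2/(sB)$. Let $t_*$ be the last index with $w_t\ge w_*$, or $t_*=0$ if there is none. Then, with probability one,
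\[
\|\bar A(x_{t_*})\|_{[s]}\le\frac{8\kappa^2C_0\Lambda}{B}\le\frac{8\kappa^2C_0\Lambda}{\mu T^2},
\qquad F(x_{t_*})-F^*\le2\sigma w_* .
\]
The expected number of queries needed to compute $x_{t_*}$ is $\tilde O\bigl((\ell+m)T+L_f/(\mu T)\bigr)$.
\end{theorem}

\begin{remark}
The iterations do not use $\Lambda$. The violation of $x_t$ is observed, and $F(x_t)-F^*\le\sigma w_t$ for every $t$ by Lemma~\ref{lem:potential}, so the method can stop as soon as given tolerances are met. The cost depends only logarithmically on $\sigma$, and hence on the tolerance for the objective. Each query is accompanied by $O(1)$ vector operations and at most one proximal mapping of $\psi$.
\end{remark}

\subsection{Analysis of the Method}

Consider trial $j$ of iteration $t$ and any $c$ with $\min(b^j,\bar A(x^j))\le c\le b^j$. The functions $h_t^c$ and $h_t^{b^j}$ have the same value and subdifferential at $x^j$, and both are $(\mu+\beta)$-strongly convex. Since $\langle\zeta,d\rangle+\frac\mu4\|d\|^2\ge-\varepsilon_t$ for all $d$, we obtain
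\begin{equation}\label{eq:key}
h_t(x)\ \ge\ h_t^c(x)\ \ge\ h_t^{b^j}(x^j)-\varepsilon_t+\frac{\mu T^2}4\|x-x^j\|^2\qquad\text{for all }x.
\end{equation}
In particular, \eqref{eq:key} holds for $c=c^j$, because $c^0\le b^j$.

The work in iteration $t$ is governed by the gap
\[
G_t=\min h_t-\min h_t^{c^0}\ge0,\qquad\text{where } c^0=\bar A(x_{t-1}).
\]
The first lemma charges each change of the caps to an increase of an optimal value, in the spirit of the width reduction of \citet{christiano2011}.

\begin{lemma}\label{lem:trials}
Iteration $t$ has at most $2+4G_t/w_t$ trials. In each of them,
\[
\sum_{i=1}^m\cosh(b^j_i/\eta_t)\le e^2\sum_{i=1}^m\cosh(c_i^0/\eta_t)+2e^2(1+G_t/w_t).
\]
\end{lemma}
\begin{proof}
Let $V_0=\min h_t^{c^0}$ and $V_j=h_t^{b^j}(x^j)$. By \eqref{eq:key}, $V_j\le V_0+G_t+\varepsilon_t$, and $h_t^{c^{j-1}}\ge V_{j-1}-\varepsilon_t$ everywhere. If trial $j$ is rejected, then $a_i(x^j)>b^j_i=c_i^{j-1}+\eta_t$ for some $i$, and \eqref{eq:gain} gives
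\[
V_j\ge h_t^{c^{j-1}}(x^j)+w_t/2\ge V_{j-1}+w_t/4 .
\]
This proves the first claim.

For a rejected trial $j$, let $S=\{i:c_i^j\ge c_i^0+\eta_t\}$. We have $c^j\ge c^0$, and $a_i(x^j)\ge c_i^j$ for $i\in S$. Hence \eqref{eq:gain} gives
\[
\frac{w_t}{2e}\sum_{i\in S}\cosh(c_i^j/\eta_t)\le h_t^{c^j}(x^j)-h_t^{c^0}(x^j)\le V_j-V_0\le G_t+w_t .
\]
For $i\notin S$, $\cosh(c_i^j/\eta_t)\le e\cosh(c_i^0/\eta_t)$. Passing from $c^j$ to $b^{j+1}$, or from $c^0$ to $b^1$, multiplies each term by at most $e$.
\end{proof}

The second lemma is the usual potential inequality, adapted to a moving penalty. Following \citet{monteiro2013}, we retain the term that measures the length of the proximal step. Define
\[
p_t=x_t-x_{t-1},\quad d_t=x_t-y_t,\quad z_t=x_{t-1}+Tp_t,\quad
E_t=\Phi_t(x_t)-F^*+\frac\mu4\|z_t-x^*\|^2,
\]
with $p_{-1}=p_0=d_0=0$. Note that $d_t=p_t-\theta p_{t-1}$.

\begin{lemma}\label{lem:potential}
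For $t\ge1$, $E_t+\frac\beta2\|d_t\|^2\le(1-\frac1T)E_{t-1}+\varepsilon_t$. For $t\ge0$, $E_t\le\sigma w_t$.
\end{lemma}
\begin{proof}
Let $\tau=1/T$ and $u=(1-\tau)x_{t-1}+\tau x^*$, so that $u-x_t=\tau(x^*-z_t)$. In the accepted trial, $h_t^{b^j}(x_t)=h_t(x_t)$. Thus \eqref{eq:key} at $u$ reads
\[
E_t+\frac\beta2\|d_t\|^2\le F(u)-F^*+\Pi_t(u)+\frac\beta2\|u-y_t\|^2+\varepsilon_t .
\]
We bound the terms on the right in turn. By strong convexity,
\[
F(u)-F^*\le(1-\tau)(F(x_{t-1})-F^*)-\frac\mu2\tau(1-\tau)\|x_{t-1}-x^*\|^2 .
\]
Next, $\bar A(u)\le(1-\tau)\bar A(x_{t-1})$ and $\eta_t\ge(1-\tau/2)\eta_{t-1}$. As $\cosh(\alpha r)-1\le\alpha^2(\cosh r-1)$ for $\alpha\in[0,1]$,
\[
\Pi_t(u)\le\frac{(1-\tau)^2}{1-\tau/2}\,\Pi_{t-1}(x_{t-1})\le(1-\tau)\Pi_{t-1}(x_{t-1}).
\]
Finally, $y_t=(x_{t-1}+\tau z_{t-1})/(1+\tau)$, so $y_t-u=\frac\tau{1+\tau}\bigl(\tau(x_{t-1}-x^*)+(z_{t-1}-x^*)\bigr)$. Convexity of the squared norm gives
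\[
\frac\beta2\|u-y_t\|^2\le\frac\mu4(1-\tau)\bigl(\tau\|x_{t-1}-x^*\|^2+\|z_{t-1}-x^*\|^2\bigr).
\]
Adding the three bounds proves the first claim. Strong convexity and \eqref{eq:init} give
\begin{equation}\label{eq:start}
F(x)\ge\Phi_0(x_0)-\sigma w_0+\frac\mu4\|x-x_0\|^2\qquad\text{for all }x.
\end{equation}
Taking $x=x^*$ shows $E_0\le\sigma w_0$, and the second claim follows by induction.
\end{proof}

Assume now the hypotheses of Theorem~\ref{thm:upper} and $w_0\ge w_*$. For $t\le t_*$ we have $w_t/\eta_t=\min(\sqrt{Bw_t/C_0},B/C_a)\ge2\kappa\Lambda/\sqrt s$, so \eqref{eq:growth} applies. Together with $E_t\le sw_t$, it yields
\begin{equation}\label{eq:apriori}
\Pi_t(x_t)\le3sw_t,\qquad -\tfrac12sw_t\le\Phi_t(x_t)-F^*\le E_t\le sw_t,\qquad \beta\|p_t\|^2=O(sw_t).
\end{equation}
The last bound holds because $\beta\|p_t\|^2\le\frac\mu2\|z_t-x_{t-1}\|^2$, and $\frac\mu2\|x_t-x^*\|^2+\frac\mu4\|z_t-x^*\|^2\le\frac32sw_t$ for all $t\le t_*$.

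The central estimate is that $T$ consecutive gaps \emph{together} are only of order $sw_t$.

\begin{lemma}\label{lem:gaps}
If $1\le t_1\le t_2\le t_*$ and $t_2-t_1<T$, then $\sum_{t=t_1}^{t_2}G_t/w_t=O(s)$.
\end{lemma}
\begin{proof}
Let $t\ge2$ and $c^0=\bar A(x_{t-1})$. The ratio $w_t/\eta_t^2$ is nondecreasing in $t$ and $\eta_t$ is decreasing. Hence $\varphi_t''\ge\varphi_{t-1}''$, and $\Phi_t^{c^0}\ge\Phi_{t-1}^{c^0}$ by \eqref{eq:penalty}. Apply \eqref{eq:key} to the accepted trial of iteration $t-1$ with $c=\bar A(x_{t-1})$. Using $\mu T^2/4\ge\beta/2$ and expanding the squares, we get
\[
\Phi_t^{c^0}(x)\ge\Phi_{t-1}(x_{t-1})-\varepsilon_{t-1}-\beta\langle d_{t-1},x-x_{t-1}\rangle\qquad\text{for all }x.
\]
Add $\frac\beta2\|x-y_t\|^2$ and minimize over $x$. Since $y_t-x_{t-1}=\theta p_{t-1}$,
\[
\min h_t^{c^0}\ge\Phi_{t-1}(x_{t-1})-\varepsilon_{t-1}-\beta\theta\langle d_{t-1},p_{t-1}\rangle-\frac\beta2\|d_{t-1}\|^2 .
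\]
Now $2\langle d_{t-1},p_{t-1}\rangle=\|d_{t-1}\|^2+\|p_{t-1}\|^2-\theta^2\|p_{t-2}\|^2$, and $\min h_t\le\Phi_t(x_t)+\frac\beta2\|d_t\|^2$. Therefore
\begin{equation}\label{eq:gap}
\begin{aligned}
G_t\le{}&\Phi_t(x_t)-\Phi_{t-1}(x_{t-1})+\varepsilon_{t-1}+\frac\beta2\|d_t\|^2+\beta\|d_{t-1}\|^2\\
&+\frac{\beta\theta}2\bigl(\|p_{t-1}\|^2-\theta^2\|p_{t-2}\|^2\bigr).
\end{aligned}
\end{equation}
By \eqref{eq:start}, this also holds for $t=1$ with $w_0$ in place of $\varepsilon_0$.

Sum \eqref{eq:gap} over $t_1\le t\le t_2$. All weights involved are within an absolute factor of $w=w_{t_1}$. The values of $\Phi$ telescope to $O(sw)$ by \eqref{eq:apriori}, and the errors $\varepsilon_{t-1}$ sum to $O(w)$. By Lemma~\ref{lem:potential},
\[
\frac\beta2\|d_t\|^2\le E_{t-1}-E_t+|E_{t-1}|/T+\varepsilon_t,
\]
so the terms in $d$ sum to $O(sw)$. The terms in $p$ sum to at most
\[
\beta\|p_{t_2-1}\|^2+(1-\theta^2)\sum_{t=t_1}^{t_2}\beta\|p_{t-2}\|^2,
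\]
which is $O(sw)$ by \eqref{eq:apriori}, since $1-\theta^2\le4/T$.
\end{proof}

For the subproblems we use the following result of \citet{xiao2014}. Let $h=\sum_{i=1}^N\phi_i+R$ be $\mu'$-strongly convex, where $\phi_i$ is convex and $L_i$-smooth, and $R$ is closed and convex with closed domain. Let $\bar L=\sum_iL_i$. With sampling probabilities proportional to the $L_i$, a stage of Prox-SVRG uses $O(N+\bar L/\mu')$ component gradients and multiplies the expected optimality gap by at most $0.9$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Part 1: accuracy.} We have $w_{t_*}\le\frac43w_*$. Together with $2\kappa C_a\Lambda\le\sqrt sB$, this gives $\eta_{t_*}\le\frac83\kappa C_0\Lambda/(\sqrt sB)$. Also $\Pi_{t_*}(x_{t_*})\le3sw_{t_*}$, by \eqref{eq:apriori} or, if $t_*=0$, by \eqref{eq:init}. The two bounds now follow from \eqref{eq:violation} and Lemma~\ref{lem:potential}.

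\emph{Part 2: number of trials.} Assume $t_*\ge1$. Then $t_*\le2T\log(w_0/w_*)$. By Lemmas~\ref{lem:trials} and~\ref{lem:gaps}, any $T$ consecutive iterations up to $t_*$ contain $O(T+s)=O(T)$ trials. The total number of trials is thus $\tilde O(T)$.

\emph{Part 3: cost of a trial.} Let $1\le t\le t_*$. By \eqref{eq:apriori}, $\sum_i\cosh(c_i^0/\eta_{t-1})\le4m$ and $c_i^0/\eta_{t-1}\le\log(6s+2)\le2T$. Since $\eta_{t-1}/\eta_t\le1+1/T$, it follows that
\begin{equation}\label{eq:coshsum}
\sum_i\cosh(c_i^0/\eta_t)\le4e^2m .
\end{equation}
Lemma~\ref{lem:gaps} gives $G_t=O(mw_t)$. By Lemma~\ref{lem:trials}, the caps $b$ of every trial therefore satisfy $\sum_i\cosh(b_i/\eta_t)=O(m)$, and so $b_i/\eta_t=O(\kappa)$. Take $R=\psi+\frac\beta2\|\cdot-y_t\|^2$. By Proposition~\ref{prop:smooth} and the choice of $\eta_t$, the $\ell+m$ smooth terms of $h_t^b$ have smoothness constants with sum
\[
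\bar L=L_f+2B\sum_i(1+b_i/\eta_t)\cosh(b_i/\eta_t)=L_f+O\bigl(\kappa\mu T^2(\ell+m)\bigr).
\]
As $\mu+\beta\ge\mu T^2/2$, a stage of Prox-SVRG costs $O(\kappa(\ell+m)+L_f/(\mu T^2))$ queries.

The initial optimality gap is at most $h_t(x_{t-1})-\min h_t+G_t$. This is $O(mw_t)$, because $h_t(x_{t-1})\le F^*+O(mw_t)$ by \eqref{eq:apriori} and \eqref{eq:coshsum}, while $\min h_t\ge F^*-sw_t/2$ by \eqref{eq:growth}. After each stage, take one proximal gradient step with step size $1/\bar L$ from its output $x$ to a test point $x^+$. If $\phi$ denotes the smooth part of $h_t^b$, then
\[
\zeta=\bar L(x-x^+)+\nabla\phi(x^+)-\nabla\phi(x)\in\partial h_t^b(x^+),
\]
and $\|\zeta\|^2\le4\bar L^2\|x-x^+\|^2\le8\bar L(h_t^b(x)-\min h_t^b)$. We return $x^+$ once $\|\zeta\|^2\le\mu\varepsilon_t$. By Markov's inequality, the expected number of stages, conditional on the past, is $O(\log(\bar LmT/(\mu\sigma)))$. Multiplying by the cost of a stage and the number of trials completes the proof.
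\end{proof}

\subsection{Complexity in Specific Norms}

Theorem~\ref{thm:upper} and Lemma~\ref{lem:norms} give the general rate at once.

\begin{corollary}\label{cor:general}
Suppose $C_a=0$, $\ell\le m$, $L_f\le\mu mT^2$ and $\lambda^*\ne0$. Within $\tilde O(T)$ expected passes, Algorithm~\ref{alg:main} produces a point $x$ such that, simultaneously for all symmetric norms $P$ and $Q$,
\[
\|\bar A(x)\|_Q\le32\kappa^4\,\frac{C_0\|\lambda^*\|_P}\mu\,\Gamma_{P,Q}(T).
\]
\end{corollary}

We return to entrywise bounded multipliers. With $K=C_0\xi/(\mu\epsilon)$, let
\[
N_q=\begin{cases}
m^{1+\frac1{2q}}\sqrt K,&1\le q\le2,\\[2pt]
m^{1+\frac1{2q}}\sqrt K+m\bigl(\sqrt m\,K\bigr)^{\frac2{5-2/q}},&2<q\le\infty.
\end{cases}
\]
In particular, $N_2=m^{5/4}\sqrt K$ and $N_\infty=m\sqrt K+m^{6/5}K^{2/5}$.

\begin{corollary}\label{cor:entrywise}
Suppose $\|\lambda^*\|_\infty\le\xi$, $\ell\le m$ and $C_a\epsilon\le C_0$. For any $\epsilon_F>0$, Algorithm~\ref{alg:main} finds a point with $\|\bar A(x)\|_q\le\epsilon$ and $F(x)-F^*\le\epsilon_F$ in
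$\tilde O\bigl(m+\sqrt{mL_f/\mu}+N_q\bigr)$ expected queries.
\end{corollary}
\begin{proof}
Take $\Lambda=\sqrt m\,\xi\ge\|\lambda^*\|_2\ge\|\lambda^*\|^*_{[s]}$, and let $Q$ be the $q$-norm. Let $T$ be the least integer with $T\ge\max(2,\sqrt{L_f/(\mu m)})$ and $16\kappa^3\gamma_s(Q)C_0\Lambda/(\mu T^2)\le\epsilon$. The formula for $\gamma_s$ shows that $mT$ has the stated order. Since $\gamma_s(Q)\ge s^{-1/2}$ and $C_a\epsilon\le C_0$, the condition $2\kappa C_a\Lambda\le\sqrt sB$ holds. Apply Theorem~\ref{thm:upper} with $\sigma=\min(1,\epsilon_F/(2w_*))$, and then Lemma~\ref{lem:norms}.
\end{proof}

\section{Tightness of the Bounds}\label{sec:lower}

We now show that these rates cannot be improved, even if the objective is known and no accuracy in the objective is required.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_*>0$ with the following property. Let $m\ge2$ and $T\ge1$ be integers, let $\mu,C_0,\xi>0$, let $P,Q$ be symmetric norms, and let $n$ be sufficiently large in terms of $m$ and $T$. For every randomized algorithm that makes at most $mT$ queries, there is an instance with $F(x)=\frac\mu2\|x\|^2$, satisfying Assumption~\ref{as:constraints} with $C_a=0$ and $\|\lambda^*\|_P\le\xi$, on which the output $\tilde x$ satisfies
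\[
\|\bar A(\tilde x)\|_Q\ge\frac{c_*}{\kappa^6}\,\frac{C_0\xi}\mu\,\Gamma_{P,Q}(T)
\]
with probability at least $1/2$. The constraints of the instance are smooth and $\sqrt{C_0}$-Lipschitz, and they satisfy Slater's condition. The bound remains valid if a query also returns the projection onto $\{a_i\le0\}$.
\end{theorem}

\begin{remark}\label{rem:scope}
Since $T^2\Gamma_{P,Q}(T)$ is nonincreasing, the theorem shows that $\Omega(N_q/\kappa^3)-m$ queries are necessary in the setting of Corollary~\ref{cor:entrywise}, for success probability $2/3$. Our bounds thus match over the class of Assumption~\ref{as:constraints}, and also over its subclass of distance constraints. They do not determine the complexity as a function of the smoothness $L_a$ of the $a_i$ themselves. For entrywise bounded multipliers, the hard instances have $L_a=\tilde O(\mu T^2/\xi)$. At this size, the term $m\sqrt{\xi L_a/\mu}$ in the bound of \citet{li2023} is still $\tilde O(mT)$. For smaller $L_a$, fewer queries can suffice; see \citet{xu2022} and \citet{carmon2024} for results of that kind.
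\end{remark}

\subsection{Construction of the Hard Instances}

We use randomly rotated chains as in \citet{woodworth2016}, and hide their links among the constraints as in \citet{carmon2021}. The new ingredient is a second family of links, obtained by summing those of the first.

Replacing $\frac12\|x\|^2$ by $\frac\mu2\|x\|^2$ and $a_i(x)$ by $\sqrt{C_0}\,\rho\,a_i(x/\rho)$ multiplies violations by $\sqrt{C_0}\,\rho$ and multipliers by $\mu\rho/\sqrt{C_0}$. It therefore suffices to take $\mu=C_0=1$ and to compare the violation with a fixed upper bound on $\|\lambda^*\|_P$.

Let $u_{c,j}$, for \emph{chains} $c=1,\dots,k$ and \emph{levels} $j=1,\dots,H$, be a uniformly random orthonormal system in $\R^n$. Write $x_{c,j}=\langle u_{c,j},x\rangle$, and set $x_{c,0}=2H$. A \emph{link} $e=(I,j)$ consists of a nonempty set $I$ of chains and a level $j$. It defines the affine function
\[
g_e(x)=\frac1{n_e}\sum_{c\in I}(x_{c,j-1}-x_{c,j}-1),
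\]
where $n_e=\sqrt{|I|}$ if $j=1$ and $n_e=\sqrt{2|I|}$ otherwise. Thus $\|\nabla g_e\|=1$. Each link in use is \emph{held} by one index $i\in\{1,\dots,m\}$, chosen independently of the vectors. With $D=3H\sqrt{kH}$ and a parameter $\nu\in(0,D/3]$, let
\begin{gather*}
Y_i=\{x:\|x\|\le D,\ g_e(x)\le-\tfrac14\text{ for all links $e$ held by $i$}\},\\
a_i(x)=\chi(\dist(x,Y_i)),\qquad
\chi(r)=\begin{cases}(r^2-\nu^2)/(2\nu),&r\le\nu,\\ r-\nu,&r\ge\nu.\end{cases}
\end{gather*}
Up to a constant, $a_i$ is a Moreau envelope of $\dist(\cdot,Y_i)$, so it is convex, $1$-Lipschitz and $(1/\nu)$-smooth. Moreover $a_i\ge\dist(\cdot,Y_i)-\nu$, and $\bar a_i$ is the distance to $\{a_i\le0\}$, so $C_0=1$ and $C_a=0$. The point $\hat x=2H\sum_{c,j}u_{c,j}$ has norm $2D/3$ and lies in every $Y_i$, so $a_i(\hat x)=-\nu/2$. The answer to any query $(i,x)$ is determined by the projection of $x$ onto $Y_i$, and we assume that this projection is returned. The source of the violation will be the inequality
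\begin{equation}\label{eq:drop}
\sum_{j=1}^H(x_{c,j-1}-x_{c,j}-1)=H-x_{c,H}\ge\tfrac34H\qquad\text{if }x_{c,H}\le\tfrac14 .
\end{equation}

We analyze a \emph{simulated run}, which maintains a set of \emph{found} links, initially empty. A link $(I,j)$ is \emph{exposed} if $j=1$, or if some found link $(I',j')$ has $I'\cap I\ne\emptyset$ and $j'\ge j-1$. When $i$ is queried, the exposed links held by $i$ become found. The query is then answered as if $i$ held only its found links. Between queries, further links may be declared found, by a rule that depends only on the time and the links found so far. A vector $u_{c,j}$ is \emph{known} if it occurs in a found link.

\begin{lemma}\label{lem:simulation}
Suppose that, just after each query, every link held by the queried index is found or unexposed. If $n$ is large enough, then the following holds with probability at least $3/4$. The simulated and true runs coincide, and the output satisfies either $a_i(\tilde x)\ge D$ for all $i$, or $|\tilde x_{c,j}|\le\frac14$ for all unknown $u_{c,j}$.
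\end{lemma}
\begin{proof}
Condition on the assignment of links and the random seed of the algorithm. The simulated run reveals vectors one group at a time, and the choice of the next group depends only on those already known. Given the known vectors, each unknown vector is therefore uniform on the unit sphere of their orthogonal complement. Every simulated answer, and the output, is a function of the vectors known at that time. For such a point $x$ with $\|x\|\le3D$ and an unknown vector $u$, Chebyshev's inequality gives $\Pr(|\langle u,x\rangle|>\frac14)\le144D^2/(n-kH)$. For large $n$, a union bound excludes all these events with probability at least $3/4$.

An unexposed link has level at least $2$ and involves only unknown vectors. At the simulated answer it therefore satisfies $g_e\le-|I|/(2n_e)<-\frac14$. So the simulated answer, which is the projection onto a superset of $Y_i$, lies in $Y_i$ and is the true answer. Finally, if $\|\tilde x\|>3D$, then $a_i(\tilde x)\ge2D-\nu\ge D$ for all $i$.
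\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L=\lceil3\kappa\rceil$. We show that the bound holds with probability at least $1/2$ for a random instance. Averaging then gives a fixed instance. Parts 1 and 2 treat the case $49L^2T\le m/4$, and Part 3 treats the other case.

\emph{Part 1: two families of links.} Let $H=49L^2T\le m/4$ and $\nu=1/4$. Here $s=T$. For every $j\in[T,m]$ there is $M\in\{H,2H,4H,\dots\}$ with $M\le m/4$ and $j/8\le M\le49L^2j$. By the monotonicity properties of $\|\one_j\|$, we can thus choose two such numbers $M_1,M_2$ with
\begin{equation}\label{eq:sizes}
\frac{\|\one_{M_1}\|_{P^*}}{\sqrt{M_1}}\ge\frac{\gamma_s(P^*)}{7L},\qquad
\frac{\|\one_{M_2}\|_Q}{\sqrt{M_2}}\ge\frac{\gamma_s(Q)}{7L}.
\end{equation}
Let $k=\max(M_1,M_2)/H$, and partition the chains into $\min(M_1,M_2)/H$ \emph{blocks} of equal size. The \emph{fine} links are all $(\{c\},j)$. The \emph{coarse} links are all $(I,j)$ with $I$ a block, regarded as separate copies if the blocks are singletons. The two families have sizes $M_1$ and $M_2$, in some order, and a family of size $M$ has $|I|=kH/M$. We assign these at most $m/2$ links to indices by a uniformly random injection. Each index holds at most one link, so Lemma~\ref{lem:simulation} applies. If $i$ holds $e$, then $a_i\ge g_e$.

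Let $x^*=\sum_{c,j}(2H-j)u_{c,j}$. Every $g_e$ vanishes at $x^*$. The point $x^*$ is feasible, because $\|x^*\|\le2D/3$, and $x^*-\frac14\nabla g_e\in Y_i$ when $i$ holds $e$. Give each link $e=(I,j)$ of the family of size $M_1$ the multiplier
\[
\lambda_e^*=n_e\sum_{j'=j}^H(2H-j')\le3H^2\sqrt{kH/M_1},
\]
and give all other constraints the multiplier zero. Then $x^*+\sum_e\lambda_e^*\nabla g_e=0$, so
\[
F+\sum_i\lambda_i^*a_i\ \ge\ F+\sum_e\lambda_e^*g_e\ \ge\ F(x^*).
\]
Hence $x^*$ is optimal and $\lambda^*$ is a multiplier vector, with
\begin{equation}\label{eq:mult}
\|\lambda^*\|_P\le3H^2\sqrt{kH}\,\|\one_{M_1}\|_P/\sqrt{M_1}.
\end{equation}

Suppose that the event of Lemma~\ref{lem:simulation} occurs and no link of level $H$ is found. Then either all $a_i(\tilde x)\ge D$, or \eqref{eq:drop} holds at $\tilde x$ for every chain. In the latter case $\sum_en_eg_e(\tilde x)\ge\frac34kH$, where the sum is over the family of size $M_2$. In both cases, the violations in this family have average at least $\frac12\sqrt{kH/M_2}$. Consequently
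\begin{equation}\label{eq:viol}
\|\bar A(\tilde x)\|_Q\ge\tfrac12\sqrt{kH}\,\|\one_{M_2}\|_Q/\sqrt{M_2}.
\end{equation}
By \eqref{eq:sizes}, the ratio of the right sides of \eqref{eq:viol} and \eqref{eq:mult} is at least $\Gamma_{P,Q}(T)/(6\cdot49^3L^6)$, as required.

\emph{Part 2: level $H$ is not reached.} We show that, with probability at least $15/16$, the simulated run finds no link of level $H$. Divide the queries into at most $8T\le m$ phases of at most $\lfloor m/4\rfloor$ queries each. At the end of a phase, let $J$ be the highest level of a found link, or $0$ if there is none, and declare all links of level at most $J+1$ found. This includes every link exposed during the phase.

Condition on the vectors and the random seed. Suppose that link $e$ is exposed but not found before some query, and condition also on the history and on the indices of all other links. The index of $e$ is then uniform over the indices that hold no other link and have not been queried since $e$ was exposed, because all these choices produce the same history. Only queries of the current phase have been made since then, so there are at least $m/4$ such indices. The query thus finds $e$ with probability at most $4/m$. It follows that $r$ given distinct links are found in a given order, by queries of a given phase, with probability at most
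\[
\binom{\lfloor m/4\rfloor}r\Bigl(\frac4m\Bigr)^r\le\frac1{r!}.
\]
Call a phase \emph{bad} if its queries find, in increasing order of level, either
\begin{enumerate}
\item[(a)] $L$ fine links of one chain at consecutive levels, or
\item[(b)] $6L$ coarse links of one block whose successive levels differ by at most $L$.
\end{enumerate}
There are at most $m$ sequences of type (a) and at most $mL^{6L}$ of type (b). Since $2^L\ge64m^2$, the probability that some phase is bad is at most
\[
m^2\Bigl(\frac1{L!}+\frac{L^{6L}}{(6L)!}\Bigr)\le m^2\bigl(2^{1-L}+(e/6)^{6L}\bigr)\le\frac1{16}.
\]

Consider a phase that is not bad. At its start, the found links are exactly those of level at most some $j_0$. Fix a block and a time in the phase. Let $J'\ge j_0$ be the highest level of a found coarse link of the block, with $J'=0$ if there is none. Up to this time, a fine link of the block above level $J'+1$ can have been exposed only by a fine link of its own chain. A chain can therefore have reached level $J'+L$ only if its links at levels $J'+1,\dots,J'+L$ were found in this order, which is case (a). So all found fine links of the block lie below level $J'+L$, and the next increase of $J'$ is by at most $L$. Since (b) does not occur, $J'$ increases at most $6L-1$ times. Including the final declaration, the highest found level grows by at most $6L^2$ in the phase. If no phase is bad, it never exceeds $48L^2T<H$.

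\emph{Part 3: many passes.} Suppose $49L^2T>m/4$, so that $m/s\le196L^2$. Here we use the pairing of \citet{woodworth2016}. Let $k=\lfloor m/2\rfloor$, $H=6T$ and $\nu=\frac14\sqrt{H/2}$, and use only fine links. Index $2c-1$ holds the links of chain $c$ at odd levels, and index $2c$ holds those at even levels. A query finds at most one link, and the link it exposes is held by another index. So Lemma~\ref{lem:simulation} applies, and at least $k-mT/H\ge m/6$ chains do not reach level $H$.

The $H/2$ links held by one index have orthonormal gradients. If \eqref{eq:drop} holds at $\tilde x$ for chain $c$, the Cauchy--Schwarz inequality therefore gives
\[
\dist(\tilde x,Y_{2c-1})+\dist(\tilde x,Y_{2c})\ge\frac1{\sqrt{H/2}}\cdot\frac{3H}{4\sqrt2}\ge4\nu,
\]
so $\bar a_{2c-1}(\tilde x)+\bar a_{2c}(\tilde x)\ge2\nu$. On the event of Lemma~\ref{lem:simulation} we conclude that $\|\bar A(\tilde x)\|_Q\ge\frac\nu3\|\one_m\|_Q$.

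To bound the multipliers, remove the condition $\|x\|\le D$ from each $Y_i$. This can only decrease the $a_i$, and the relaxed problem separates over the chains. Each piece has a nonnegative objective and a Slater point with objective value $2H^3$ and slack $\nu/2$. Its multipliers are thus at most $4H^3/\nu$. The solution of the relaxed problem has norm at most $\|\hat x\|\le D-\nu$ and is within distance $\nu$ of each relaxed set, so it is feasible for the original problem. It is then optimal there, with the same multipliers. Hence $\|\lambda^*\|_P\le(4H^3/\nu)\|\one_m\|_P$, and the ratio of the violation to this bound is at least
\[
\frac{\nu^2}{12H^3}\,\frac{\|\one_m\|_Q}{\|\one_m\|_P}=\frac1{384H^2}\,\frac{\|\one_m\|_Q}{\|\one_m\|_P}.
\]
Since $\gamma_s(P^*)\gamma_s(Q)\le(m/s)\|\one_m\|_Q/\|\one_m\|_P$, this ratio is $\Omega(\Gamma_{P,Q}(T)/L^2)$.
\end{proof}

\section{Conclusion}

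We have characterized, up to logarithmic factors, the constraint violation attainable with a given number of passes over the constraints of a strongly convex problem, for all symmetric norms on the multipliers and on the violation. With entrywise bounded multipliers, $m^{5/4}\sqrt K$ queries are necessary and sufficient for the 2-norm, and $m\sqrt K+m^{6/5}K^{2/5}$ for the largest violation. In the hard instances, the second term is caused by inequalities that are sums of other inequalities and need no multiplier. The optimal dependence on the smoothness $L_a$ and on the dimension $n$ remains to be determined in this setting. So does the benefit of sparse multipliers, which no norm bound captures.

\end{document}
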